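# Any Number of Days: Approximating Multistage Stochastic Vertex Cover in Time Polynomial in the Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-stage stochastic Vertex Cover, information about the edges to be covered arrives over $k$ days while the vertices grow more expensive. The future is accessible only through a conditional sampler. The Boosted Sampling algorithm of Gupta, Pál, Ravi and Sinha needs about as many samples as the total inflation $\Lambda$, but its guarantee is exponential in $k$. Algorithms based on linear programming achieve the ratio $2+\epsilon$, but their running time is a polynomial whose degree grows with $k$.

We show that both dependences on $k$ can be avoided. For every fixed $\epsilon>0$, we give a $(2+\epsilon)$-approximation whose expected running time is polynomial in the size of the graph, in $k$, and in $\Lambda$. Demands may be correlated arbitrarily. The result extends to Set Cover with any fixed frequency $f$, with ratio $f+\epsilon$.

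We also consider random inflation that is correlated with demand. If all we know is that prices never fall and rise by a total factor of at most $M$, we obtain an $O(\log\log M)$-approximation for Vertex Cover in expected time polynomial in the size of the graph, in $k$, and in $M$.

## 1 Introduction

A planner who must meet an uncertain demand can buy early at low prices, or wait for better forecasts and pay more. Suppose that prices will rise a hundredfold between today and the deadline. Should the planning problem be much harder if forecasts arrive hourly than if they arrive once?

Vertex Cover is a good example with which to make this question precise. In its two-stage version we buy some vertices of a graph, learn which edges must be covered, and then complete the cover at $\sigma$ times the original prices. Given samples of the random edge set, one can find a $(2+\epsilon)$-approximation in time polynomial in the graph size and $\sigma$ [2, 18]. Any constant ratio requires $\Omega(\sigma)$ samples.

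**The $k$-stage problem.** In the model of Gupta, Pál, Ravi and Sinha [9], each stage $t$ brings a signal about the final edge set and multiplies all prices by $\sigma_t\ge1$. A black box samples the future given any history of signals. The total inflation is $\Lambda=\prod_t\sigma_t$.

The multistage Boosted Sampling algorithm of [9] draws at most $\Lambda$ scenarios per stage, however the inflation is divided among the stages. Its ratio for Vertex Cover is $\frac23(4^k-1)$. The ratio was later brought down to $2+\epsilon$ [2, 18], but the running time then has $k$ in the exponent. This suggests the following question.

> Is total inflation the only obstacle? That is, can the two-stage ratio be achieved for any number of stages in time polynomial in $\Lambda$?

We show that it can.

### 1.1 Informal Description of Results

We study covering problems in which a client is satisfied by any one of at most $f$ elements. Vertex Cover is the case $f=2$.

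**Multistage results.** For fixed $f$ and $\epsilon$, we give a $(1+\epsilon)f$-approximation in expected time polynomial in the instance size, $k$, and $\Lambda$. Prices may be random and may differ between elements. In that case $\Lambda$ bounds their expected growth, and the running time also depends polynomially on a bound $M$ on their worst-case growth. Already for one stage, no constant ratio below $f$ is possible under the Unique Games Conjecture [11]. A recent preprint [15] obtains NP-hardness for $f=2$.

The algorithm is primal-dual. It uses cost shares defined over the whole scenario tree, and buys an element once these shares nearly pay for it. The shares are too numerous to compute, so we define them as probabilities of outcomes of a recursive sampling procedure. Two facts make this efficient:

- To make some constraint of every client nearly tight, it suffices to sample at a rate exponential in the number of stages. After nearby stages are merged, this rate is polynomial in the inflation.
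- The average number of recursive calls is only polynomial in the sampling rate, because each call stops as soon as its answer is known.

**Correlated inflation.** If a large price jump is likely at every stage, the stages cannot be merged. For arbitrary nondecreasing prices with total growth at most $M$, we instead represent all stages at one price level by a single randomly chosen constraint. For fixed $f$, this gives an $O(\log\log M)$-approximation in expected time polynomial in the instance size, $k$, and $M$.

### 1.2 Related Work

Boosted Sampling was introduced in [8] and extended to $k$ stages in [9]. The latter paper also treats correlated inflation for two stages, and defers the details for more stages.

Swamy and Shmoys [18] gave an approximation scheme for multistage covering linear programs with fixed $k$, and a $(2k+\epsilon)$-approximation for Vertex Cover. Byrka and Srinivasan [2] rounded these programs with ratio $f+\epsilon$, and they credit Munagala with the case $f=2$ independently. Naor, Srinivasan and Wajc [13] extended the rounding to multicover.

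In the black-box model, all of these LP-based results have a running time whose degree grows with $k$. Merging stages with similar prices is a standard device (compare [7]) and reduces $k$ to $O(\log\Lambda)$. This makes the LP-based algorithms quasi-polynomial, and it gives Boosted Sampling the ratio $2^{O(\sqrt{\log\Lambda})}$. We know of no earlier constant-factor algorithm that is polynomial in the graph size, $k$ and $\Lambda$.

Simulation methods that avoid exponential dependence on the horizon are known for optimal stopping [4] and online packing [3]. Their basic guarantees are additive, and their time bounds are exponential in a power of the inverse error. They therefore do not give polynomial bounds for the multiplicative guarantees sought here.

Our sampling procedure is a weighted form of Spencer's branching process for random greedy packing [17], evaluated in the order proposed by Nguyen and Onak [14]. Our bound on its work is an analogue of the average-case bound of Yoshida, Yamamoto and Ito [19] for greedy independent sets. See [5] for a potential-function proof of that bound and [6] for a worst-case bound on trees. We prove the version we need directly. The idea of buying elements whose dual constraints are tight goes back to [1].

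## 2 Basic Model and Notation

There is a set $X$ of $n$ *elements* and a universe of $m$ *clients*. Client $j$ is satisfied by any element of a nonempty set $X_j\subseteq X$, where $|X_j|\le f$. Every element lies in at most $\Delta\le m$ of the sets $X_j$.

The histories of signals form a finite *scenario tree*, which may be arbitrarily large. Its root is at stage $1$ and its leaves are at stage $k$. We write $u\preceq v$ if $u=v$ or $u$ is an ancestor of $v$. Node $u$ is reached with probability $p_u>0$, and there element $e$ can be bought at price $c_u(e)>0$.

A leaf $\omega$ reveals a set $S_\omega$ of clients, which must be satisfied by the purchases along the path to $\omega$. Let $Z^*$ be the least expected cost of a policy that knows the whole tree. An $\alpha$-approximation always satisfies all clients and has expected cost at most $\alpha Z^*$.

As in [9, 18], the algorithm has a *black box*. Given a node $u$ that has been seen in reality or in a simulation, it returns a leaf $\omega\succeq u$ with probability $p_\omega/p_u$, together with its path, prices and clients. We call this *drawing a leaf from $u$*. Arithmetic operations and draws of uniform and exponential random variables take unit time. Our bounds on expected time hold for every realized sequence of signals.

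**Inflation.** Throughout, we are given $M\ge2$ such that
$$c_\omega(e)\le M\,c_u(e)\qquad\text{for all } e \text{ and all } u\preceq\omega. \tag{1}$$

**Definition 1.** *An instance has* expected inflation at most $\Lambda$ *if we are given $\sigma_2,\dots,\sigma_k\ge1$, with product $\Lambda$, such that the following holds. For every element $e$ and every node $u$ at stage $t-1$, the expected price of $e$ at stage $t$, given $u$, is at most $\sigma_tc_u(e)$.*

With the deterministic inflation factors of [9], we may take $M=\max\{2,\Lambda\}$.

For $j\in S_\omega$, let
$$g(\omega,j)=\min\{c_u(e):u\preceq\omega,\ e\in X_j\}.$$
A purchase that satisfies $j$ on the path to $\omega$ costs at least $g(\omega,j)$, and one purchase satisfies at most $\Delta$ clients. Together with (1), this gives
$$\sum_\omega\sum_{j\in S_\omega}p_\omega\, g(\omega,j)\le\Delta Z^*,\qquad \min_{e\in X_j}c_\omega(e)\le M g(\omega,j). \tag{2}$$

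### 2.1 Cost shares on a scenario tree

**Definition 2.** *A system of* cost shares *assigns a number $Y(\omega,j)\ge0$ to each leaf $\omega$ and each $j\in S_\omega$. The* load *of $e$ at $u$ is*
$$\phi_u(e)=\frac1{p_uc_u(e)}\sum_{\omega\succeq u}\ \sum_{j\in S_\omega:\,e\in X_j}Y(\omega,j).$$

Let $|Y|$ be the sum of all shares, and let $Y_e$ be the sum of the shares with $e\in X_j$. The nodes of an antichain $A$ have disjoint sets of leaves below them, so
$$\sum_{u\in A}p_uc_u(e)\phi_u(e)\le Y_e,\qquad\text{while}\qquad\sum_eY_e\le f|Y|. \tag{3}$$

**Lemma 1.** *If a policy buys only at pairs $(u,e)$ with $\phi_u(e)\le1$, then its expected cost is at least $|Y|$.*

*Proof.* By averaging, we may assume that the policy is deterministic. A purchase at $(u,e)$ contributes $p_uc_u(e)$ to its expected cost. This is at least the total share of the pairs $(\omega,j)$ that the purchase satisfies, and every pair is satisfied by some purchase. ∎

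### 2.2 New Results

The degrees of the polynomials and the constants in the $O(\cdot)$ terms below are absolute.

**Theorem 1.** *Let $0<\epsilon\le\frac12$. For instances satisfying (1), the following algorithms exist.*

*(a) If the expected inflation is at most $\Lambda$: a $(1+\epsilon)f$-approximation with expected time $\mathrm{poly}(n,m,k,M)\cdot(2\Lambda)^{O(f\epsilon^{-1}\log(1/\epsilon))}$.*

*(b) If the expected inflation is at most $\Lambda$: a $(4f(f+1)+1)$-approximation with expected time $\mathrm{poly}(n,m,k,M,\Lambda)$.*

*(c) With no further assumption: a $(1+\epsilon)f$-approximation with expected time $\mathrm{poly}(n,m,M)\cdot(1/\epsilon)^{O(fk)}$.*

**Theorem 2.** *Suppose that (1) holds and that the price of each element is nondecreasing along every path. Let $H=\lceil\log_2(1+\lceil\log_2M\rceil)\rceil$. There is a $(144fH+1)$-approximation with expected time $\mathrm{poly}(n,m,k)\cdot M^{O(f)}$.*

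| Source | Prices | Ratio | Time |
|---|---|---|---|
| [9] | deterministic inflation | $\frac23(4^k-1)$ | $\mathrm{poly}(n,k,\Lambda)$ |
| [2, 18] | scenario-dependent | $2+\epsilon$ | polynomial for fixed $k$ only |
| Theorem 1(a) | expected inflation $\le\Lambda$ | $2+\epsilon$ | $\mathrm{poly}(n,k,M,\Lambda)$ |
| Theorem 1(c) | scenario-dependent | $2+\epsilon$ | $2^{O(k)}\mathrm{poly}(n,M)$ |
| Theorem 2 | nondecreasing | $O(\log\log M)$ | $\mathrm{poly}(n,k,M)$ |

**Fig. 1.** Results for $k$-stage Vertex Cover with bounded inflation and fixed $\epsilon$

## 3 Sampling the Cost Shares

Both theorems use the same sampling procedure, so we describe it abstractly.

A *packing system* consists of finitely many *resources* $i$ with capacities $b_i>0$, and finitely many *requests* $a$ with weights $w_a>0$. Request $a$ uses a nonempty set $I_a$ of at most $r$ resources. We write $a\ni i$ when $i\in I_a$. Put $w=\sum_aw_a$, and let $D\ge1$ satisfy
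$$\sum_{a\ni i}w_a/b_i\le D\qquad\text{for all } i.$$

Think of requests as arriving at a resource at random times. An arriving request takes the resource if fresh, independent copies of its other resources are still free. Figure 2 decides whether all the resources in a set $I$, with $|I|\le r$, are still free at time $t$. This time is internal to the procedure and is unrelated to the stages.

> 1. *(Sample.)* For each $i\in I$ and each $a\ni i$, draw an independent Poisson process of rate $w_a/b_i$ on $[0,t)$. Each of its points $s$ gives a *proposal* $(s,i,a)$.
> 2. *(Recursive calls.)* Go through the proposals in increasing order of $s$, calling $\mathsf{Free}(I_a\setminus\{i\},s)$ with fresh randomness. As soon as a call returns true, declare that $a$ *takes* $i$ and return false.
> 3. *(Nothing taken.)* Return true.

**Fig. 2.** Procedure $\mathsf{Free}(I,t)$

In our applications, the proposals at a resource are produced by rejection sampling from at most $D$ unit-rate Poisson clocks, with $\mathrm{poly}(n,m,k)$ work per tick. We call such a system *samplable*. Step 1 then takes expected time $\mathrm{poly}(n,m,k,r,D,t)$.

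### 3.1 The Analysis

Let $q_i(t)$ be the probability that $\mathsf{Free}(\{i\},t)$ returns true. Let $W(I,t)$ be the expected number of recursive calls, at all depths, made by $\mathsf{Free}(I,t)$. Calls on the empty set are counted too. Define
$$q_I(t)=\prod_{i\in I}q_i(t),\qquad y_a(t)=w_a\int_0^tq_{I_a}(s)\,ds.$$

**Theorem 3.** *For every $T\ge1$ the following hold.*

*(a) In the top-level call $\mathsf{Free}(\{i\},T)$, request $a\ni i$ takes $i$ with probability $y_a(T)/b_i$. Hence $\sum_{a\ni i}y_a(T)=b_i(1-q_i(T))$.*

*(b) Each $q_i$ is positive and nonincreasing. Hence $y_a(T)\ge Tw_aq_{I_a}(T)$.*

*(c) $\sum_ib_iW(\{i\},T)\le2r^2DT^2w$.*

Parts (a) and (b) say that $y$ is a feasible fractional packing that approaches maximality as $T$ grows. Part (c) is the main point, since the obvious bound on the work is exponential in $T$. To prove it, we first derive equations for $q$ and $W$. We then show that the growing cost of examining a proposal is offset by the falling probability that the procedure gets far enough to examine it.

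Define
$$h_i(s)=\sum_{a\ni i}\frac{w_a}{b_i}\,q_{I_a\setminus\{i\}}(s),\qquad R_i(s)=\sum_{a\ni i}\frac{w_a}{b_i}\bigl(1+W(I_a\setminus\{i\},s)\bigr),$$
and write $h_I=\sum_{i\in I}h_i$ and $R_I=\sum_{i\in I}R_i$.

**Lemma 2.** *The call $\mathsf{Free}(I,t)$ terminates almost surely and returns true with probability $q_I(t)$. Moreover,*
$$q_i(t)=\exp\Bigl(-\int_0^th_i(s)\,ds\Bigr),\qquad W(I,t)=\int_0^tq_I(s)R_I(s)\,ds. \tag{4}$$

*Proof.* Times decrease along the recursion. So even if every proposal were examined, the expected number of calls at depth $d$ would be at most $(rDt)^d/d!$. This proves termination and shows that $W$ is bounded on bounded intervals.

Mark every proposal with an independent run of its recursive call, whether or not that call is reached. Say that the proposal *succeeds* if this run returns true. By the marking theorem, the successful proposals at $i$ form a Poisson process with intensity
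$$\sum_{a\ni i}\frac{w_a}{b_i}\Pr[\mathsf{Free}(I_a\setminus\{i\},s)\text{ returns true}].$$
These processes are independent for different $i\in I$, and their laws do not depend on $I$. The procedure returns true exactly when all of them are empty on $[0,t)$. The probability of this is therefore $q_I(t)$. It follows that the displayed intensity is $h_i(s)$, which gives the first equation.

A proposal at time $s$ is examined exactly when no earlier proposal succeeds. This event has probability $q_I(s)$ and is independent of the marked process from time $s$ on. An examined proposal $(s,i,a)$ accounts for $1+W(I_a\setminus\{i\},s)$ calls in expectation. Integrating against the proposal rates gives the second equation. ∎

By (4), the functions $q_i$ and $W(I,\cdot)$ are continuous. Hence so are $h_i$ and $R_i$. A second use of (4) shows that $q_i$, $W(I,\cdot)$ and $R_i$ are continuously differentiable.

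**Lemma 3.** *The potential $G(t)=\sum_aw_a\,q_{I_a}(t)\,R_{I_a}(t)$ is nonincreasing. In particular, $G(t)\le rDw$.*

*Proof.* The definition of $h_i$ gives
$$b_iq_ih_i=\sum_{a\ni i}w_aq_{I_a}. \tag{5}$$
Differentiating the definition of $R_i$ and using (4) gives
$$b_iq_iR_i'=\sum_{a\ni i}w_aq_{I_a}R_{I_a\setminus\{i\}}\le\sum_{a\ni i}w_aq_{I_a}R_{I_a}. \tag{6}$$
Now exchange the order of summation and apply (5) and then (6):
$$\sum_aw_aq_{I_a}R_{I_a}'=\sum_iR_i'\sum_{a\ni i}w_aq_{I_a}=\sum_ih_i\,b_iq_iR_i'\le\sum_aw_a\,h_{I_a}q_{I_a}R_{I_a}.$$
Since $q_I'=-h_Iq_I$, the right side equals $-\sum_aw_aq_{I_a}'R_{I_a}$. Thus $G'\le0$. Finally, $R_i(0)\le D$ for every $i$, so $G(0)\le rDw$. ∎

*Proof (of Theorem 3).* The probability that the first successful proposal at $i$ comes before $T$ and belongs to $a$ is
$$\int_0^Tq_i(s)\,\frac{w_a}{b_i}\,q_{I_a\setminus\{i\}}(s)\,ds=\frac{y_a(T)}{b_i}.$$
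This proves (a), and (b) follows from (4).

For (c), the monotonicity of $q_i$ and (4) give, for each $i\in I_a$,
$$q_i(t)\,W(I_a\setminus\{i\},t)\le\int_0^tq_{I_a}(s)R_{I_a}(s)\,ds.$$
Consequently,
$$\sum_ib_iq_i(t)R_i(t)=\sum_aw_a\sum_{i\in I_a}q_i(t)\bigl(1+W(I_a\setminus\{i\},t)\bigr)\le rw+r\int_0^tG(s)\,ds.$$
By Lemma 3 this is at most $rw+r^2Dwt$. By (4), the integral of the left side over $[0,T]$ is $\sum_ib_iW(\{i\},T)$. That sum is therefore at most $rwT+r^2DwT^2/2\le2r^2DT^2w$. ∎

### 3.2 From Samples to Purchases

Theorem 3 bounds the work only on average, with each resource weighted by its capacity. This weighting is what we need. When a simulation runs too long we will count it as a vote for buying, and the theorem will bound the cost of doing so.

Fix a samplable system and a time $T$. A *trial* chooses a resource $i$ in $\mathrm{poly}(n,m,k)$ time, possibly at random, and runs $\mathsf{Free}(\{i\},T)$. It outputs $1$ if $i$ is taken by a request from a specified, efficiently recognizable class, and $0$ otherwise.

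A *test* $\tau$ consists of a trial and a threshold $\theta_\tau\in[2\eta,1]$, where $\eta>0$ is common to all tests. Let $x_\tau$ be the mean output of the trial and $Q_\tau$ its expected number of recursive calls. An output of $1$ requires at least one recursive call, so $x_\tau\le Q_\tau$. The test is *high* if $x_\tau\ge\theta_\tau$, and *low* if $x_\tau<\theta_\tau-\eta$.

Given $\delta\in(0,1)$, set
$$N=\Bigl\lceil32\eta^{-2}\ln\frac2{\eta\delta}\Bigr\rceil,\qquad B=\Bigl\lceil\frac4{\eta\delta}\Bigr\rceil.$$
To run a test, perform $N$ independent trials. Abort any trial that attempts more than $B$ recursive calls, and record its output as $1$. The test *fires* if at least $(\theta_\tau-\eta/2)N$ of the recorded outputs are $1$.

**Lemma 4.** *A high test fires with probability at least $1-\delta$. A low test $\tau$ fires with probability at most $\delta Q_\tau$.*

*Proof.* Let $d$ be the mean recorded output. Markov's inequality gives $x_\tau\le d\le x_\tau+Q_\tau/B$, and also $d\le Q_\tau$. By Hoeffding's inequality, a high test fails to fire with probability at most $\exp(-N\eta^2/2)\le\delta$.

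Let $\tau$ be low. If $Q_\tau>1/\delta$ there is nothing to prove. Otherwise $Q_\tau/B\le\eta/4$, so $d\le\theta_\tau-3\eta/4$. When the test fires, at least an $\eta/2$ fraction of the recorded outputs are $1$. By symmetry,
$$\Pr[\text{fires}]\le\frac2\eta\Pr[\text{fires and the first output is }1]=\frac{2d}\eta\Pr\bigl[\mathrm{Bin}(N-1,d)\ge(\theta_\tau-\eta/2)N-1\bigr].$$
The last event requires a deviation from the mean of at least $\eta N/4-1\ge\eta N/8$. Its probability is at most $\exp(-\eta^2N/32)\le\eta\delta/2$. Hence the test fires with probability at most $\delta d\le\delta Q_\tau$. ∎

We attach at most two tests to each pair $(u,e)$, and run the algorithm in Figure 3 at every node $u$ that is actually reached. The *stake* of a test $\tau$ attached to $(u,e)$ is $\beta_\tau=p_uc_u(e)$.

> 1. *(Test.)* For every element $e$, run the tests attached to $(u,e)$ with fresh randomness.
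> 2. *(Buy.)* Buy each element that is not yet owned and for which some test fires.
> 3. *(Repair.)* If $u$ is a leaf, buy the cheapest element of $X_j$ for each unsatisfied $j\in S_u$.

**Fig. 3.** Algorithm $\mathsf{Test\text{-}and\text{-}Buy}(u)$

Call $u$ *eligible* for $e$ if some test at $(u,e)$ is not low, and no test at any $(v,e)$ with $v\prec u$ is high. Let $C_e$ be the maximum of $\sum_{u\in A}p_uc_u(e)$ over antichains $A$ of nodes eligible for $e$.

**Lemma 5.** *Suppose that*

*(i) for every $\omega$ and $j\in S_\omega$, a high test is attached to some $(u,e)$ with $u\preceq\omega$ and $e\in X_j$; and*

*(ii) $\sum_\tau\beta_\tau Q_\tau\le\Gamma Z^*$ for a known number $\Gamma$.*

*Let $\epsilon'\in(0,1]$ and set $\delta=\epsilon'/(\Gamma/\eta+M\Delta)$. Then $\mathsf{Test\text{-}and\text{-}Buy}$ has expected cost at most $\sum_eC_e+\epsilon'Z^*$. Its expected time is polynomial in $n,m,k,r,D,T,M,\Gamma,1/\eta$ and $1/\epsilon'$.*

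*Proof.* Imagine that the random choices for all nodes are made in advance, independently of the real signals. For each outcome of these choices, the nodes at which Step 2 buys $e$ form an antichain. So the Step 2 purchases at eligible nodes cost at most $\sum_eC_e$ in expectation.

Next we bound the probability that a test $\tau$ causes a purchase at a node that is not eligible. If $\tau$ is low, this probability is at most $\delta Q_\tau$. If $\tau$ is not low, then a high test at a proper ancestor must have failed to fire. This has probability at most $\delta$, and in this case $Q_\tau\ge x_\tau\ge\eta$. In both cases the probability is at most $\delta Q_\tau/\eta$. By (ii), these purchases cost at most $\delta\Gamma Z^*/\eta$ in expectation.

By (i), a given client of a given leaf needs repair with probability at most $\delta$. By (2), Step 3 therefore costs at most $\delta M\Delta Z^*$ in expectation. The last two costs sum to $\epsilon'Z^*$.

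Finally, the algorithm performs at most $2nkN$ trials, and each trial executes Step 1 of $\mathsf{Free}$ at most $B+1$ times. ∎

## 4 Any Number of Stages

We now prove Theorem 1. The algorithm buys only at certain *active* stages, which always include stage $k$. A node is active if its stage is.

**Lemma 6.** *Suppose that the expected inflation is at most $\Lambda$, and let $\rho>1$. One can choose $K\le1+\log_\rho\Lambda$ active stages so that some policy buying only at these stages costs at most $\rho Z^*$.*

*Proof.* Divide the stages greedily into blocks. A block that starts at stage $s$ ends at the largest $t\le k$ with $\sigma_{s+1}\cdots\sigma_t\le\rho$. Every block but the last has $\sigma_{s+1}\cdots\sigma_{t+1}>\rho$. These products involve disjoint sets of factors, so $\rho^{K-1}\le\Lambda$.

Make the last stage of each block active, and postpone each purchase of an optimal policy to the end of its block. Conditioned on the node of the original purchase, the expected price rises by a factor of at most $\rho$. ∎

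**Lemma 7.** *Suppose that some policy buying only at $K$ given active stages costs at most $\rho Z^*$. Let $0<2\eta\le\theta<1$ and $\epsilon'\in(0,1]$. There is an algorithm with ratio*
$$\frac{\rho f}{\theta-\eta}+\epsilon'$$
*whose expected time is polynomial in $n,m,k,M,1/\eta,1/\epsilon'$ and $(1-\theta)^{-fK}$.*

*Proof.* The resources are the pairs $(u,e)$ with $u$ active, and $(u,e)$ has capacity $p_uc_u(e)$. The requests are the pairs $(\omega,j)$ with $j\in S_\omega$. Request $(\omega,j)$ has weight $p_\omega g(\omega,j)$ and uses every resource $(u,e)$ with $u\preceq\omega$ and $e\in X_j$. We may take $r=fK$, and (2) gives $w\le\Delta Z^*$.

To generate the proposals at $(u,e)$, run a unit-rate clock for each client $j$ with $e\in X_j$. At each tick, draw a leaf $\omega$ from $u$. If $j\in S_\omega$, propose $(\omega,j)$ with probability $g(\omega,j)/c_u(e)\le1$. The resulting rate is the weight of the request divided by the capacity of the resource. So the system is samplable with $D=\Delta$.

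Put $T=M(1-\theta)^{-r}$ and $Y(\omega,j)=y_{(\omega,j)}(T)$. By Theorem 3(a), every active node $u$ satisfies
$$\phi_u(e)=1-q_{(u,e)}(T)\le1. \tag{7}$$
Lemma 1 now gives $|Y|\le\rho Z^*$.

Attach one test with threshold $\theta$ to each resource $(u,e)$. Its trial runs $\mathsf{Free}(\{(u,e)\},T)$ and outputs $1$ if the resource is taken. Its mean is $\phi_u(e)$. By Theorem 3(c), condition (ii) of Lemma 5 holds with $\Gamma=2r^2\Delta^2T^2$.

For condition (i), fix a request $a=(\omega,j)$. Theorem 3(b), inequality (7) at the leaf $\omega$, and (2) give
$$Tw_aq_{I_a}(T)\le Y(\omega,j)\le p_\omega\min_{e\in X_j}c_\omega(e)\le Mw_a.$$
Thus $q_{I_a}(T)\le(1-\theta)^r$. This product has at most $r$ factors, so one of them is at most $1-\theta$. The corresponding test is high.

A node eligible for $e$ has load at least $\theta-\eta$. By (3),
$$\sum_eC_e\le\frac{f|Y|}{\theta-\eta}\le\frac{\rho f}{\theta-\eta}Z^*.$$
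Lemma 5 completes the proof. ∎

*Proof (of Theorem 1).* For (a), apply Lemmas 6 and 7 with $\rho=1+\epsilon/4$, $\theta=1-\epsilon/8$, $\eta=\epsilon/8$ and $\epsilon'=\epsilon/4$. The ratio is
$$f\,\frac{1+\epsilon/4}{1-\epsilon/4}+\frac\epsilon4\le(1+\epsilon)f.$$
Since $K\le1+O(\epsilon^{-1}\log\Lambda)$, we have $(1-\theta)^{-fK}=(8/\epsilon)^{fK}\le(2\Lambda)^{O(f\epsilon^{-1}\log(1/\epsilon))}$.

For (b), take $\rho=2$, $\theta=1/(f+1)$, $\eta=\theta/2$ and $\epsilon'=1$. Then $(1-\theta)^{-fK}\le\exp(K)\le3\Lambda^2$.

For (c), make every stage active, so that $K=k$ and $\rho=1$, and choose the other parameters as in (a). ∎

## 5 Correlated Inflation Factors

Suppose that a price doubles just once, and that at each stage until then it does so with probability $\frac12$. Then $M=2$, but Definition 1 forces $\Lambda$ to be exponential in $k$. To prove Theorem 2 we need a packing system in which each request uses $O(f\log M)$ resources, although all $k$ stages stay active.

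The idea is to give each leaf one resource for each element and price level. A client draws on the resources below the last node at which it saw that price. This one choice enforces the load constraints of all the nodes on its path that have that price. It is the device used in harmonic analysis to represent a Carleson family by disjoint sets [12]. Its drawback is that a node can look full because of clients that left the path earlier, and we must show that this is rare.

Round $M$ up to a power of two. Round each price of $e$ up to its root price times a power of two. Monotonicity and (1) are preserved, and each element now has at most $L=1+\log_2M$ prices. We work with the rounded instance, which loses a factor of two in the ratio. Note that $H=\lceil\log_2L\rceil\ge1$.

**The packing system.** Call $u\preceq\omega$ an *exit* of $(\omega,e)$ if it is the last node on the path to $\omega$ at which $e$ has price $c_u(e)$.

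- For each element $e$, each of its prices $c$, and each leaf $\gamma$, there is a resource $(e,c,\gamma)$ of capacity $c\,p_\gamma$.
- A request consists of a pair $(\omega,j)$ with $j\in S_\omega$, together with a leaf $\gamma_{e,u}\succeq u$ for each $e\in X_j$ and each exit $u$ of $(\omega,e)$. It uses the resources $(e,c_u(e),\gamma_{e,u})$ and has weight
$$p_\omega\, g(\omega,j)\prod_{e,u}\frac{p_{\gamma_{e,u}}}{p_u}.$$

We may take $r=fL$. Summing over the leaves $\gamma_{e,u}$ and using (2) gives $w\le\Delta Z^*$.

To generate the proposals at $(e,c,\gamma)$, run a unit-rate clock for each pair $(u,j)$ with $u\preceq\gamma$, $c_u(e)=c$ and $e\in X_j$. At each tick, draw $\omega$ from $u$. If $j\in S_\omega$ and $u$ is an exit of $(\omega,e)$, keep the tick with probability $g(\omega,j)/c$. Complete the request by setting $\gamma_{e,u}=\gamma$ and drawing each of its other leaves from the corresponding exit. Each request is then proposed at its weight divided by $c\,p_\gamma$. So the system is samplable with $D=k\Delta$.

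Put $T=M2^r$, and let $Y(\omega,j)$ be the sum of $y_a(T)$ over the requests $a$ built on $(\omega,j)$. We refer to $y_a(T)$ as the *mass* of $a$. For an element $e$, which we omit from the notation when it is fixed, define
$$\bar q_u(s)=\sum_{\gamma\succeq u}\frac{p_\gamma}{p_u}\,q_{(e,c_u,\gamma)}(s),\qquad z_u=1-\bar q_u(T).$$
Also define $\alpha_u$ by letting $p_uc_u\alpha_u$ be the total share of the pairs $(\omega,j)$ for which $e\in X_j$ and $u$ is an exit of $(\omega,e)$. Every $\omega\succeq u$ has exactly one exit at price $c_u$, and this exit is at or below $u$. Therefore
$$p_u\phi_u=\sum_{v\succeq u:\ c_v=c_u}p_v\alpha_v. \tag{8}$$
In particular, $\alpha_u\le\phi_u$.

**Lemma 8.** *For every element and every node $u$,*
$$\phi_u\le z_u\le\phi_u+\sum_{v\prec u:\ c_v=c_u}\frac{\alpha_v}{1-z_v}.$$

*Proof.* By Theorem 3(a), $p_uc_uz_u$ is the total mass of the requests that use a resource $(e,c_u,\gamma)$ with $\gamma\succeq u$. Let $v$ be the exit of such a request for $e$ at price $c_u$. Both $u$ and $v$ lie on the path to $\gamma$, so they are comparable.

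Every request whose exit at this price satisfies $v\succeq u$ is counted. By (8), these requests contribute exactly $p_uc_u\phi_u$. This proves the first inequality.

Now fix $v\prec u$ with $c_v=c_u$. The requests with exit $v$ have total mass $p_vc_u\alpha_v$. Fix all coordinates of such a request except the leaf $\gamma=\gamma_{e,v}$. As a function of $\gamma$, the derivative $y_a'(s)$ is proportional to $p_\gamma q_{(e,c_u,\gamma)}(s)$. So at each time $s$, the leaves below $u$ receive a fraction
$$\frac{p_u\bar q_u(s)}{p_v\bar q_v(s)}\le\frac{p_u}{p_v(1-z_v)}$$
of the increase in mass. The requests with exit $v$ therefore contribute at most $p_uc_u\alpha_v/(1-z_v)$. ∎

All loads are thus at most $1$, and Lemma 1 gives $|Y|\le Z^*$.

**The tests.** Let $\theta=1/(24H)$ and $\eta=\theta/2$. We attach two tests to each pair $(u,e)$. In both, the trial draws $\gamma$ from $u$ and runs $\mathsf{Free}(\{(e,c_u(e),\gamma)\},T)$.

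- The first outputs $1$ if the resource is taken. Its mean is $z_u(e)$ and its threshold is $\frac12$.
- The second outputs $1$ if the resource is taken by a request whose scenario satisfies $\omega\succeq u$. By Theorem 3(a) and the proof of Lemma 8, its mean is $\phi_u(e)$. Its threshold is $\theta$.

The next lemma follows the stopping-time proof of the John–Nirenberg inequality [10].

**Lemma 9.** *For these tests, $C_e\le3Y_e/\theta$ for every element $e$.*

*Proof.* Fix an antichain of nodes eligible for $e$. By (3), those of its nodes with $\phi_u\ge\theta/2$ contribute at most $2Y_e/\theta$. Call its other nodes *crowded*. Put
$$A_u=\sum_{v\prec u:\ c_v=c_u}\alpha_v.$$

At a crowded node $u$ the second test is low, so the first is not. Hence $z_u\ge\frac12-\frac\theta2$. Eligibility also means that every proper ancestor $v$ has $z_v<\frac12$ and $\phi_v<\theta$. Lemma 8 now gives $2A_u\ge z_u-\phi_u\ge\frac12-\theta\ge\frac14$, that is,
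$$A_u\ge3H\theta. \tag{9}$$

Fix a price $c$. Let $V$ be the set of nodes at price $c$ such that the load is below $\theta$ at the node and at all its ancestors. This set contains every crowded node of price $c$. For an integer $t\ge0$, let $V_t$ be the set of $\preceq$-minimal nodes of $V$ with $A_u\ge3t\theta$, and let $P_t=\sum_{u\in V_t}p_u$.

We claim that $A_v<(3t+1)\theta$ for all $v\in V_t$. A node of $V_0$ has no proper ancestor at price $c$, so $A_v=0$. For $t\ge1$, the node $v$ does have such an ancestor. By monotonicity of prices, its parent $v'$ then has price $c$, and so $v'\in V$. Minimality gives $A_{v'}<3t\theta$, and $\alpha_{v'}\le\phi_{v'}<\theta$. Since $A_v=A_{v'}+\alpha_{v'}$, the claim follows.

Each $u\in V_{t+1}$ lies below a unique $v\in V_t$, and the claim shows that $A_u-A_v\ge2\theta$. Since $V_{t+1}$ is an antichain, (8) gives
$$2\theta\sum_{u\in V_{t+1}:\ u\succeq v}p_u\ \le\sum_{u\in V_{t+1}:\ u\succeq v}p_u(A_u-A_v)\ \le\sum_{v'\succeq v:\ c_{v'}=c}p_{v'}\alpha_{v'}\ =\ p_v\phi_v.$$
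Sum this over $v\in V_t$. For $t=0$, inequality (3) yields $cP_1\le Y_e/(2\theta)$. For every $t$, the bound $\phi_v<\theta$ yields $P_{t+1}\le P_t/2$. Hence
$$cP_H\le2^{-H}Y_e/\theta\le Y_e/(L\theta).$$

By (9), every crowded node of price $c$ is at or below a node of $V_H$. The crowded nodes form an antichain, so those of price $c$ contribute at most $cP_H$. Summing over the at most $L$ prices bounds the contribution of all crowded nodes by $Y_e/\theta$. ∎

*Proof (of Theorem 2).* We check the two conditions of Lemma 5.

For (i), fix $(\omega,j)$ and sum Theorem 3(b) over the requests built on it. Using also that the loads at $\omega$ are at most $1$, together with (2), we get
$$T\,p_\omega g(\omega,j)\prod_{e,u}(1-z_u(e))\le Y(\omega,j)\le M\,p_\omega g(\omega,j).$$
Here the product is over $e\in X_j$ and the exits $u$ of $(\omega,e)$. It has at most $r$ factors and is at most $2^{-r}$. So some $z_u(e)\ge\frac12$, and the first test at $(u,e)$ is high.

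For (ii), each test $\tau$ at $(u,e)$ satisfies
$$\beta_\tau Q_\tau=\sum_{\gamma\succeq u}c_u(e)\,p_\gamma\,W(\{(e,c_u(e),\gamma)\},T).$$
A given resource appears in these sums for at most $2k$ tests. By Theorem 3(c), we may take $\Gamma=4k^2r^2\Delta^2T^2$.

Apply Lemma 5 with $\epsilon'=\frac12$. By Lemma 9, (3) and $|Y|\le Z^*$, the ratio on the rounded instance is at most $3f/\theta+\frac12=72fH+\frac12$. Undoing the rounding doubles this. The time bound follows from $T=M(2M)^f$. ∎

## 6 Two Limitations

The first observation shows that no sharper analysis of the algorithm of [9] could give Theorem 1. Recall that at stage $t$ this algorithm draws $\lfloor\sigma_{t+1}\rfloor$ next signals, recurses on each of them, and satisfies all the clients found.

**Proposition 1.** *For each $k\ge6$ there is an instance with one element, one client and deterministic inflation on which multistage Boosted Sampling has ratio $\Omega(k)=\Omega(\log\Lambda)$.*

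*Proof.* The element costs $1$ at the root, so $Z^*\le1$. Stage 2 reveals nothing and has inflation factor $s=\lfloor(k+2)/8\rfloor$. Each later stage doubles the price and reveals a fair coin. The client appears if all the coins are heads.

Let $x_i$ be the probability that the recursive sample contains the client when $i$ coins remain and all coins so far were heads. Then $x_0=1$ and $x_{i+1}=1-(1-x_i/2)^2$. It follows that $1/x_{i+1}\ge1/x_i+1/4$, so $x_{k-2}\le4/(k+2)$. Thus with probability at least $\frac12$ the first-stage sample is empty, and nothing is bought at the root.

In that event the algorithm must buy at some later node of the all-heads path. The node at stage $2+i$ has probability $2^{-i}$ and price $s2^i$, so this contributes $s$ to the expected cost. The ratio is at least $s/2$. ∎

The second observation is the standard reason that the running time must depend on the inflation itself, and not just on its logarithm (compare [16]). Take one element and two stages with prices $1$ and $\Lambda\ge4\alpha$. Let the client appear with probability either $0$ or $4\alpha/\Lambda$.

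In the first case, an $\alpha$-approximation cannot buy at the root. Suppose that it draws fewer than $\Lambda/(8\alpha)$ samples there in expectation. Then in the second case it sees only empty samples, and behaves identically, with probability at least $\frac12$. Its expected cost is then at least $2\alpha$, although $Z^*=1$. So $\Omega(\Lambda/\alpha)$ samples are necessary.

## 7 Concluding Remarks

For covering problems of bounded frequency in the model of [9], polynomially bounded total inflation is enough to recover the two-stage ratio in polynomial time, for any number of stages. Several questions remain.

The exponent in Theorem 1(a) depends on $\epsilon$ and $f$, and we do not know whether it must. Our sample bounds depend on the degree $\Delta$, whereas those of Boosted Sampling do not. The factor $\log\log M$ in Theorem 2 comes only from summing the cost of crowded nodes over the price levels, and may be removable. Finally, our results do not cover Steiner Tree or Facility Location, whose covering formulations have unbounded frequency.

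## References

1. R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 2, 1981.
2. J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM J. Discrete Math.*, 32, 2018. arXiv:1712.06996.
3. S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
4. Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
5. M. Dalirrooyfard, K. Makarychev, and S. Mitrović. A simple average-case analysis of recursive randomized greedy MIS. arXiv:2604.01462.
6. M. Dalirrooyfard, K. Makarychev, S. Mitrović, and S. Ramachandran. Randomized greedy MIS is fast at every node of a tree. arXiv:2611.10215.
7. A. Gupta, V. Nagarajan, and V. V. Vazirani. Thrifty algorithms for multistage robust optimization. arXiv:1302.5445.
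8. A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. In *STOC*, 2004.
9. A. Gupta, M. Pál, R. Ravi, and A. Sinha. What about Wednesday? Approximation algorithms for multistage stochastic optimization. In *APPROX*, 2005.
10. F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 14, 1961.
11. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. Syst. Sci.*, 74, 2008.
12. A. K. Lerner and F. Nazarov. Intuitive dyadic calculus: the basics. *Expo. Math.*, 37, 2019.
13. J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.
14. H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In *FOCS*, 2008.
15. OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
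16. D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM*, 53, 2006.
17. J. Spencer. Asymptotic packing via a branching process. *Random Struct. Algorithms*, 7, 1995.
18. C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.*, 41, 2012.
19. Y. Yoshida, M. Yamamoto, and H. Ito. An improved constant-time approximation algorithm for maximum matchings. In *STOC*, 2009.
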